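# The size of data-selection certificates: $d+1$ candidates quadruple the worst-case excess loss in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petkov proved that the planar data-selection constant is $F(2,n)=2n/(2n-1)$ by means of a certificate: a random choice among three selections of $n$ points, whose error has second moment dominated by a multiple of the covariance. We determine how much small certificates lose in $\mathbb R^d$. Let $F_m(d,n)$ be the best ratio provable with $m$ selections. Equivalently, it is the worst-case ratio of a list of $m$ selections that must serve all quadratic losses. We prove that $F_m(d,n)-1=(1+o(1))(1+\sqrt{d/m})^2/n$ as $\min(d,m)\to\infty$, uniformly in $n$. Thus $d+1$ selections asymptotically give excess $4/n$, where independent sampling gives $1/n$. For large $n$ this happens already on $d+1$ support points. Attaining $F(d,n)$ requires at least a constant times $\max\{d^2/(n\log d),\,d^{3/2}/\sqrt{\log d}\}$ selections. Finally, $d(d+1)/2$ selections always attain $F(d,n)$, and no smaller number does if $n\le2$ or $F(d,n)=2n/(2n-1)$. In particular, three is optimal in the plane for every $n$.

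**Mathematics Subject Classification (2020).** Primary 68Q32; Secondary 52A40, 60B20, 62D05.
**Keywords.** data selection, mean estimation, selection certificates, lower bounds, Marchenko–Pastur law.

## 1 Problem and context

Let $D$ be a finite multiset in $\mathbb R^d$ with mean $\mu$ and covariance matrix $\Sigma$. A *selection* consists of $n$ points of $D$, with repetition allowed. Its *error* is $y=\bar x-\mu$, where $\bar x$ is its average. For a positive semidefinite matrix $A$ put

$$L_{D,A}(h)=\frac1{|D|}\sum_{z\in D}(h-z)^{\mathsf T}A(h-z)=\operatorname{tr}(A\Sigma)+(h-\mu)^{\mathsf T}A(h-\mu).\tag{1}$$

Hanneke, Moran, Shlimovich and Yehudayoff [1] asked for the least number $F(d,n)$ such that every $D\subset\mathbb R^d$ has a selection with $L_{D,I}(\bar x)\le F(d,n)\min_hL_{D,I}(h)$. They showed that $\frac{2n}{2n-1}\le F(d,n)\le1+\frac1n$, the upper bound by independent sampling [2]. Petkov [3] proved that the lower bound is the true value for $d=2$. Huang obtained the same value for $d\le3$, and work of Dewasurendra, Mishra and Qin gives $\lim_nn(F(d,n)-1)=1-\Theta(d^{-1/3})$. We quote these last two results from the account in [4, §§1–2].

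The proof in [3] gives more than a constant. For a law on three points it names three selections, depending only on the weights, and one of them succeeds whatever the metric. Remark 15 of [3] notes that the construction makes sense with $d+1$ selections in $\mathbb R^d$, although its counting step fails for $d\ge3$. We ask what any construction with few selections can achieve.

A list of selections *has ratio $1+\rho$* if, for every $A\succeq0$, some member of the list satisfies $L_{D,A}(\bar x)\le(1+\rho)\min_hL_{D,A}(h)$. Let $\rho_m(D,n)$ be the least $\rho\ge0$ achieved by a list of at most $m$ selections, and put

$$F_m(d,n)=1+\sup_{D\subset\mathbb R^d}\rho_m(D,n).$$

By Lemma 5, this is exactly the best bound that certificates with $m$ atoms can prove. It is nonincreasing in $m$, and taking $A=I$ gives $F_m\ge F$.

**Theorem 1.** *For all $d,m,n\ge1$ one has $F_m(d,n)\le1+\frac1n(1+\sqrt{d/m})^2$. As $\min(d,m)\to\infty$, uniformly in $n$,*

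$$F_m(d,n)=1+\frac{1+o(1)}{n}\Big(1+\sqrt{d/m}\Big)^2.$$

*Moreover, for every $\delta>0$ and all sufficiently large $d$ and $n$, some multiset $D\subset\mathbb R^d$ with only $d+1$ distinct points has $\rho_{d+1}(D,n)\ge(4-\delta)/n$.*

For $m$ much larger than $d$, the term $2\sqrt{d/m}$ is hidden in the $o(1)$. The next theorem shows that it is still present, up to list sizes of order

$$K(d,n):=\max\Big\{\frac{d^2}{n\log d},\ \frac{d^{3/2}}{\sqrt{\log d}}\Big\}.$$

**Theorem 2.** *For every $\delta>0$ there is $c>0$ such that, whenever $d\ge2$, $n\ge1$ and $d\le m\le cK(d,n)$,*

$$n\big(F_m(d,n)-1\big)\ge1+(2-\delta)\sqrt{d/m}.$$

In the plane, $3$ equals both $d+1$ and $d(d+1)/2$. The following theorem shows that $d+1$ is the wrong generalization.

**Theorem 3.** *For $d\ge2$ let $m^*(d,n)$ be the least $m$ with $F_m(d,n)=F(d,n)$. With an absolute constant $c>0$,*

$$cK(d,n)\le m^*(d,n)\le\tfrac12d(d+1).$$

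*The upper bound is attained if $n\le2$ or $F(d,n)=2n/(2n-1)$.*

Hence $m^*(2,n)=3$ for every $n$ by [3], and Huang's value of $F(3,n)$ gives $m^*(3,n)=6$. Theorems 1 and 2 also determine how many selections are needed to come close to independent sampling.

**Corollary 4.** *Let $d\to\infty$, with $n$ and $\varepsilon>0$ depending on $d$ so that $\varepsilon=o(d)$ and $d/\varepsilon^2=o(K(d,n))$. The least $m$ with $F_m(d,n)\le1+(1+\varepsilon)/n$ is $(1+o(1))\,d/(\sqrt{1+\varepsilon}-1)^2$.*

For small $\varepsilon$ this is about $4d/\varepsilon^2$. For fixed $n$ the corollary applies down to $\varepsilon\gg\sqrt{(\log d)/d}$. By Theorem 3 its conclusion is false for $\varepsilon\ll1/\sqrt d$, so the range is optimal up to the logarithm.

We know of no earlier study of $F_m$. The contribution here is the lower bounds, since the upper bounds use known tools:

- The upper bound in Theorem 1 is the upper barrier argument of Batson, Spielman and Srivastava [5].
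- The upper bound in Theorem 3 is a Carathéodory argument familiar from sampling designs [6].
- Pinasco [7] uses the minimax theorem in a related rounding problem, as we do in Lemma 5.

The closest lower bound we know is that of Srivastava and Trevisan [8]. They showed that the two-sided constant of [5] is optimal when an adversary may change the vectors after each choice. In our problem the data are fixed, and each candidate is an average of $n$ points that may be chosen to cancel.

Section 4 proves a bound of Alon–Boppana type; see [9] for regular hypergraphs and [8, 10] for weighted graphs. We assume neither regularity nor girth, and count trees as in proofs of Sidorenko's inequality for trees [11].

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $r_n=1/(2n-1)$.

## 2 Reduction to certificates

**Definition.** A *certificate of value $\rho$* for $(D,n)$ is a probability distribution $\lambda$ on selections, with errors $y_j$, such that

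$$M_\lambda:=\sum_j\lambda_jy_jy_j^{\mathsf T}\preceq\rho\,\Sigma.\tag{2}$$

Its *atoms* are the selections of positive probability.

Suppose that the distinct points of $D$ are affinely independent, with weights $p$. Let $S$ be the vector of frequencies of the random selection. Every function on these points is affine, so (2) is equivalent to

$$\mathbb E(S-p)(S-p)^{\mathsf T}\preceq\rho\,(\operatorname{diag}(p)-pp^{\mathsf T}),\tag{3}$$

and equality in (2) is equivalent to equality in (3). For $\rho=r_n$ this is the definition in [3].

**Lemma 5** (Lists and certificates)**.** *A list has ratio $1+\rho$ if and only if it supports a certificate of value $\rho$.*

*Proof.* Let $\lambda$ range over distributions on the list, and $A$ over positive semidefinite matrices of trace one. By (1), the list has ratio $1+\rho$ exactly when $\max_A\min_\lambda\operatorname{tr}\big(A(M_\lambda-\rho\Sigma)\big)\le0$. By the minimax theorem, the left side is the minimum over $\lambda$ of the largest eigenvalue of $M_\lambda-\rho\Sigma$. □

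**Lemma 6.** *If $m\ge d(d+1)/2$, then $F_m(d,n)=F(d,n)$.*

*Proof.* Applying the definition of $F$ to the multisets $A^{1/2}D$ shows that the list of all selections has ratio $F(d,n)$. Let $\lambda$ be the certificate given by Lemma 5. If some selection has error zero, that selection alone suffices.

Otherwise $\{\alpha\ge0:\sum_j\alpha_jy_jy_j^{\mathsf T}=M_\lambda\}$ is a polytope containing $\lambda$, cut out of the orthant by $d(d+1)/2$ equations. A vertex maximizing $\sum_j\alpha_j$ has at most $d(d+1)/2$ nonzero coordinates, and their sum is at least $1$. Dividing by this sum gives a certificate of value $F(d,n)-1$. □

**Lemma 7** (Upper barrier, after [5])**.** *Every $D\subset\mathbb R^d$ has $\rho_m(D,n)\le(1+\sqrt{d/m})^2/n$.*

*Proof.* The case $\Sigma=0$ is trivial. Otherwise, pass to the affine hull of $D$, which can only lower $d$, and choose coordinates with $\Sigma=I$. Let $Y$ be $\sqrt n$ times the error of $n$ independent draws from $D$, so that $\mathbb EYY^{\mathsf T}=I$. Put $\varphi=\sqrt d/(\sqrt d+\sqrt m)$ and $\Phi_u(B)=\operatorname{tr}(uI-B)^{-1}$.

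Suppose that $B\prec uI$ and $\Phi_u(B)\le\varphi$. Set

$$u'=u+\tfrac1{1-\varphi},\qquad R=(u'I-B)^{-1},\qquad\Delta=\Phi_u(B)-\Phi_{u'}(B).$$

Then $\operatorname{tr}R^2\le(1-\varphi)\Delta$ and $\operatorname{tr}R\le\varphi$. By averaging, some value $v$ of $Y$ satisfies $v^{\mathsf T}R^2v/\Delta+v^{\mathsf T}Rv\le1$. In particular $v^{\mathsf T}Rv<1$, so $B+vv^{\mathsf T}\prec u'I$. The Sherman–Morrison formula gives

$$\Phi_{u'}(B+vv^{\mathsf T})=\Phi_{u'}(B)+\frac{v^{\mathsf T}R^2v}{1-v^{\mathsf T}Rv}\le\Phi_u(B)\le\varphi.$$

Start from $B=0$ and $u=d/\varphi$, and take $m$ such steps. At the end $u=d/\varphi+m/(1-\varphi)=(\sqrt d+\sqrt m)^2$. Equal weights on the $m$ chosen selections give the required certificate. □

**Lemma 8** (Change of budget)**.** *For every integer $q\ge1$, $\ n(F_m(d,n)-1)\ge qn\,(F_m(d,qn)-1)$.*

*Proof.* Let $D'$ be the multiset of averages of all ordered $q$-tuples from $D$. It has mean $\mu$ and covariance $\Sigma/q$. An average of $n$ points of $D'$ is an average of $qn$ points of $D$. So a certificate of value $\rho$ for $(D',n)$ yields one of value $\rho/q$ for $(D,qn)$, with no more atoms. □

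## 3 Certificates that need $d(d+1)/2$ atoms

**Proposition 9.** *For all $d\ge2$ and $n\ge1$ there is $D\subset\mathbb R^d$ that has a certificate of value $r_n$, but none of that value with fewer than $d(d+1)/2$ atoms. For $d=2$ it has three distinct points.*

*Proof.* We first choose unit vectors $u_0,\dots,u_L$, where $L+1=d(d+1)/2$, with three properties:

- $\langle u_0,u_i\rangle<0$ for $i\ge1$;
- the origin is interior to their convex hull;
- the matrices $u_iu_i^{\mathsf T}$ are linearly independent.

Take $u_0=-(1,\dots,1)/\sqrt d$, the vectors $e_i$, and the vectors $(e_i+e_j)/\sqrt2$ with $i<j$ and $(i,j)\ne(1,2)$. The first two properties are clear. For the third, inspect the entry $(1,2)$, then the other off-diagonal entries, then the diagonal.

All three properties are open, so we may perturb the $u_i$ to rational unit vectors. There is then a positive rational probability vector $\beta$ with $\sum_i\beta_iu_i=0$.

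Put $z_i=u_i-\frac{n-1}nu_0$, so that $z_0=u_0/n$. Let $D$ give weight $\beta_i/n$ to each $z_i$ and an additional weight $\frac{n-1}n$ to $z_0$. Then $\mu=0$ and

$$\Sigma=\frac1n\sum_i\beta_iu_iu_i^{\mathsf T}+\frac{n-1}{n^2}u_0u_0^{\mathsf T},\qquad r_n\operatorname{tr}\Sigma=\frac1{n^2}.$$

A selection whose nonzero indices are $i_1,\dots,i_j$, listed with multiplicity, has

$$ny=u_{i_1}+\dots+u_{i_j}-(j-1)u_0.$$

For $j\le1$ this is one of the $u_i$. For $j\ge2$ its inner product with $u_0$ is less than $-1$. Thus $\|y\|\ge1/n$, with equality exactly for the errors $u_i/n$.

Give $u_i/n$ the probability $nr_n\beta_i$, and add $(n-1)r_n$ for $i=0$. These probabilities are positive, sum to one, and satisfy $M_\lambda=r_n\Sigma$.

Conversely, every certificate of value $r_n$ has $\operatorname{tr}M_\lambda\ge n^{-2}=r_n\operatorname{tr}\Sigma$. Together with (2), this forces $M_\lambda=r_n\Sigma$ and forces every atom to have error $u_i/n$ for some $i$. By linear independence, the probabilities of these $L+1$ errors are the positive ones just listed. □

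Budget two is among the subjects of Huang's manuscript cited in [4], so we claim no novelty for the inequality in the next statement. We include its short proof.

**Proposition 10.** *For $d\ge3$ one has $F(d,2)\le1+\frac{d-1}{2d}$. For $d\ge4$ and $n=2$, every certificate of value $\frac{d-1}{2d}$ for the vertices of a regular simplex has $d(d+1)/2$ atoms.*

*Proof.* Put $N=d+1$. Every finitely supported law on $\mathbb R^d$ can be replaced by a law on at most $N$ of its points, with the same mean and no larger variance [3, Lemma 4 and Remark 15]. So consider at most $N$ centred points $w_i$ with weights $p_i>0$. Put

$$V=\sum_ip_i\|w_i\|^2,\qquad Q=\min_{i,j}\tfrac14\|w_i+w_j\|^2,\qquad b_i=\|w_i\|^2-Q\ge0.$$

For each $i$,

$$\|w_i\|^2+V=\sum_jp_j\|w_i+w_j\|^2\ge4Q+4p_ib_i,\qquad\text{that is,}\qquad(1-4p_i)b_i\ge3Q-V.$$

If $3Q\le V$ we are done. Otherwise every $p_i<\frac14$, so $N\ge5$. Convexity of $p\mapsto p/(1-4p)$ then gives

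$$V-Q=\sum_ip_ib_i\ge(3Q-V)\frac N{N-4},$$

which rearranges to $Q\le\frac{d-1}{2d}V$.

Now take a regular simplex inscribed in the unit sphere. Two distinct vertices have squared error $\frac{d-1}{2d}$, and a repeated vertex has squared error $1$. Comparing traces as before, a certificate of value $\frac{d-1}{2d}$ uses only pairs of distinct vertices and gives equality in (3).

Let $\lambda_{ij}$ be its weights and put $\pi_i=\sum_{j\ne i}\lambda_{ij}$. The diagonal and off-diagonal entries on the left of (3) are

$$\Big(\frac14-\frac1N\Big)\pi_i+\frac1{N^2}\qquad\text{and}\qquad\frac{\lambda_{ij}}4-\frac{\pi_i+\pi_j}{2N}+\frac1{N^2}.$$

The right side of (3) is invariant under permutations, and $N\ne4$. Hence all $\pi_i$ are equal, and then all $\binom N2$ weights $\lambda_{ij}$ are equal. □

## 4 Certificates on $d+1$ support points

For an integer $1\le s<n$, let $D_{d,n,s}$ give weight $1-s/n$ to the origin and weight $s/(nd)$ to each of $e_1,\dots,e_d$. Put $x=s/d$ and $\mathbf 1=(1,\dots,1)$. Then $\mu=(x/n)\mathbf 1$ and $\Sigma\preceq(x/n)I$.

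Fix a certificate of value $t/n$ with at most $m$ atoms. Let $k_j=(k_{ji})_i\in\mathbb Z_{\ge0}^d$ count the copies of $e_1,\dots,e_d$ in atom $j$, and let $\ell_j=\sum_ik_{ji}$. Inequality (2), and then its evaluation on $\mathbf 1$, give

$$\sum_j\lambda_j(k_j-x\mathbf 1)(k_j-x\mathbf 1)^{\mathsf T}\preceq txI,\qquad\sum_j\lambda_j(\ell_j-s)^2\le ts.\tag{4}$$

Integrality gives $\ell_j\le\|k_j\|^2$, so $\|k_j-x\mathbf 1\|^2\ge(1-2x)\|k_j\|^2$. The matrix on the left of (4) has rank at most $\min(d,m)$. Taking its trace, and then keeping a single term, we obtain

$$(1-2x)\sum_j\lambda_j\|k_j\|^2\le tx\min(d,m),\qquad(1-2x)\lambda_j\|k_j\|^2\le tx.\tag{5}$$

**Lemma 11** (Rank bound)**.** *If $s\le d/2$, then $t\ge\dfrac d{\min(d,m)}\Big(1-\dfrac{2s}d\Big)\Big(1-\sqrt{t/s}\Big)$.*

*Proof.* By (4), $\sum_j\lambda_j\|k_j\|^2\ge\sum_j\lambda_j\ell_j\ge s-\sqrt{ts}$. Insert this in (5). □

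The rank bound never exceeds $1$ when $m\ge d$. To go further we use higher moments and the nonnegativity of the counts.

**Proposition 12.** *For all $\gamma,\delta>0$ there are integers $s$ and $d_0$ such that, whenever $d\ge d_0$, $n>s$ and $m\le d/\gamma$,*

$$n\rho_m(D_{d,n,s},n)\ge(1+\sqrt\gamma)^2-\delta.$$

*Proof.* For a rooted plane tree $\tau$, let $a(\tau)$ be its number of nodes of odd depth. Put

$$\beta_q=\sum_\tau\gamma^{\,q-a(\tau)},$$

where the sum is over rooted plane trees with $q$ edges. This is the $q$-th moment of the Marchenko–Pastur law of ratio $\gamma$ [12, Ch. 3]. Hence $\beta_q^{1/q}\to T:=(1+\sqrt\gamma)^2$.

Fix $q$. We may assume $t\le T$. Constants in $O(\cdot)$ will depend only on $q$ and $\gamma$. Take $s\ge16T$ and $d\ge4s$.

Let $J=\{j:\ell_j\ge s/2\}$ and $s'=\sum_{j\in J}\lambda_j\ell_j$. For every $\ell\ge0$ we have $\ell\,1_{\{\ell\ge s/2\}}\ge s-2|\ell-s|$. So (4) and (5) give

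$$s'\ge s-2\sqrt{Ts}\ge\frac s2,\qquad\sum_j\lambda_j\|k_j\|^2\le2Ts,\qquad\lambda_j\|k_j\|^2\le2Tx.\tag{6}$$

Consider $H=x^{-1}\sum_{j\in J}\lambda_jk_jk_j^{\mathsf T}$. By (4), its quadratic form is at most $t$ on unit vectors orthogonal to $\mathbf 1$. Hence at most one eigenvalue exceeds $t$. Also $\|H\|\le2T+2s$, because $kk^{\mathsf T}\preceq2(k-x\mathbf 1)(k-x\mathbf 1)^{\mathsf T}+2x^2\mathbf 1\mathbf 1^{\mathsf T}$. Therefore

$$\operatorname{tr}H^q\le d\,t^q+(2T+2s)^q.\tag{7}$$

We now bound this trace from below.

*Walks and trees.* The trace is a sum of nonnegative terms over closed walks $i_0,j_1,i_1,\dots,j_q,i_q=i_0$ that alternate between coordinates and atoms in $J$. The term of such a walk is $\prod_{l=1}^qx^{-1}\lambda_{j_l}k_{j_li_{l-1}}k_{j_li_l}$.

Let $\tau$ have $q$ edges. Let $f$ map its nodes of even depth to coordinates and its nodes of odd depth to $J$. Call $f$ *proper* if no node has the same image as its grandparent.

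The depth-first tour of $\tau$ turns $f$ into a closed walk. If $f$ is proper, the walk determines both $\tau$ and $f$, since a step returns to the parent exactly when the next symbol is the image of the parent.

Define a probability distribution on pairs by $\pi(j,i)=\lambda_jk_{ji}/s'$ for $j\in J$. The tour crosses every edge twice and visits every node $v$ of odd depth $\deg v$ times. Since $k_{ji}^2\ge k_{ji}$, the term of the walk is

$$\prod_{\text{edges}}\frac{\lambda_jk_{ji}^2}x\ \ge\ \Big(\frac{ds'}s\Big)^q\prod_{\text{edges}}\pi(j,i),\tag{8}$$

where $(j,i)$ denotes the image of the edge.

*A random map is usually proper.* Write $\pi(i)$ and $\pi(j)$ for the marginals. Draw the image of the root from $\pi(i)$. Draw the image of each child from the conditional law given the image of its parent. The image of every edge then has law $\pi$, and on the support of this random map

$$\prod_{\text{edges}}\pi(j,i)=\mathbb P(f)\prod_v\pi(f(v))^{\deg v-1}.\tag{9}$$

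Given the image of a node's parent, the images of the node and of its grandparent are independent and identically distributed. If the parent has odd depth, then by (6) they coincide with probability

$$\sum_{j\in J}\frac{\lambda_j\|k_j\|^2}{s'\ell_j}\le\frac{8T}s.$$

If the parent has even depth, the probability is $\sum_{i,j}\pi(j,i)^2/\pi(i)$, summed over $\pi(i)>0$. Coordinates with $\pi(i)<1/(d\sqrt s)$ contribute at most $1/\sqrt s$. By (6), the others contribute at most

$$d\sqrt s\sum_j\frac{\lambda_j^2\|k_j\|^2}{s'^2}\le\frac{8T}{\sqrt s}.$$

Hence $\mathbb P(f\text{ proper})\ge1-O(s^{-1/2})$.

*Hölder's inequality.* The product over $v$ in (9) has $q-1$ factors $\xi_1,\dots,\xi_{q-1}$. Of these, $q-a(\tau)$ come from nodes of odd depth and satisfy $\mathbb E\xi^{-1}\le m\le d/\gamma$. The others satisfy $\mathbb E\xi^{-1}\le d$. Hölder's inequality with $q$ equal exponents gives

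$$\mathbb P(f\text{ proper})^q\le\mathbb E\Big[1_{\{f\text{ proper}\}}\prod_l\xi_l\Big]\prod_l\mathbb E\xi_l^{-1}.$$

By (9), it follows that

$$\sum_{f\text{ proper}}\ \prod_{\text{edges}}\pi(j,i)\ge\big(1-O(s^{-1/2})\big)\,\gamma^{\,q-a(\tau)}d^{1-q}.$$

Sum over $\tau$ and use (6), (7) and (8) to obtain

$$t^q+\frac{(2T+2s)^q}d\ge\big(1-O(s^{-1/2})\big)\beta_q.$$

Choose first $q$, then $s$, then $d_0$ sufficiently large. □

## 5 Certificates of superlinear size

The exceptional eigenvalue in (7) limits the precision of that argument. For Theorem 2 we use Gaussian data and a union bound over all certificates. We need two published inequalities.

**(LM)** [13, Lemma 1]. Let $Z=\sum_iw_i\zeta_i^2$, with $w_i\ge0$ and independent standard normal $\zeta_i$. For $z>0$, each of the events

$$Z-\mathbb EZ>2\|w\|\sqrt z+2z\max_iw_i,\qquad Z-\mathbb EZ<-2\|w\|\sqrt z$$

has probability at most $e^{-z}$. In particular $\mathbb P(|\chi^2_d-d|>\eta d)\le2e^{-\eta^2d/16}$ for $0<\eta\le1$.

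**(T)** [14]. Let $g$ be a standard Gaussian vector and $E$ a set of positive Gaussian measure. There is a coupling of $g$ with a random vector $g'\in E$ such that $\mathbb E\|g-g'\|^2\le2\log(1/\mathbb P(g\in E))$.

In this section $0<\delta<1/100$ is fixed, $d$ is sufficiently large in terms of $\delta$, and $c_1,c_2,\dots$ are positive constants depending only on $\delta$. The $g_j$ are independent standard Gaussian vectors in $\mathbb R^d$.

**Lemma 13** (Flat weights)**.** *Let $b_j\ge0$ be finitely many weights, with $\kappa=\sum_jb_j$ and $\sigma=(d\sum_jb_j^2)^{1/2}>0$. If $d\max_jb_j\le12\sigma$, then*

$$\mathbb P\Big(\Big\|\sum_jb_jg_jg_j^{\mathsf T}\Big\|\le\kappa+(2-2\delta)\sigma\Big)\le e^{-c_1d^2}.$$

*Proof.* Let $X=\sigma^{-1}\sum_jb_j(g_jg_j^{\mathsf T}-I)$, and let $\nu$ be the expectation of its empirical spectral distribution.

Wick's formula expresses $\int z^q\,d\nu=d^{-1}\mathbb E\operatorname{tr}X^q$ as a sum over pairings of the $2q$ factors in $\prod_{l=1}^qg_{j_l}(i_{l-1})g_{j_l}(i_l)$, where $i_q=i_0$. Because of the centring, two factors with the same $l$ are never paired.

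A pairing merges the $i$-indices into $u$ classes, and the $j$-indices into $v$ classes of sizes $q_1,\dots,q_v\ge2$. These classes are the vertices of a connected multigraph with $q$ edges, so $u+v\le q+1$. The pairing contributes

$$d^{\,u+v-q-1}\prod_{l=1}^v\frac{d^{\,q_l-1}\sum_jb_j^{q_l}}{\sigma^{q_l}}.$$

Each fraction lies in $[0,12^{q_l-2}]$ and equals $1$ if $q_l=2$. Hence $0\le\int z^q\,d\nu\le(2q)!\,12^q$.

In the moment of order $2q$, each noncrossing pair partition of $\{1,\dots,2q\}$ yields a pairing with $v=q$ and $u=q+1$, which contributes $1$. So this moment is at least the Catalan number $C_q$.

Choose $q$ with $C_q\ge3(2-\delta)^{2q}+1$, and put $\psi(z)=z^{2q}(z+1)$. Then $\int\psi\,d\nu\ge C_q$, while $\psi\le3(2-\delta)^{2q}$ on $(-\infty,2-\delta]$. Thus $\int_{z>2-\delta}\psi\,d\nu\ge1$. The Cauchy–Schwarz inequality gives

$$\nu\big((2-\delta,\infty)\big)\ge\Big(\int\psi^2\,d\nu\Big)^{-1}\ge c_2.$$

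We finish with the lower-tail argument for convex functions (compare [15]). Define

$$\Psi(g)=\frac1d\max_{0\preceq P\preceq I}\operatorname{tr}\big(P(X-(2-2\delta)I)\big).$$

Then $\mathbb E\Psi=\int(z-2+2\delta)_+\,d\nu\ge\delta c_2$, and the event in the lemma is $E=\{\Psi=0\}$.

The function $\Psi$ is convex in $g=(g_j)_j$. A maximizing $P$ gives the subgradient $(2b_jPg_j/(d\sigma))_j$, whose squared norm has expectation at most $4/d^2$. If $\mathbb P(E)>0$, the coupling in (T) therefore gives

$$\delta c_2\le\mathbb E[\Psi(g)-\Psi(g')]\le\frac2d\sqrt{2\log(1/\mathbb P(E))}.\qquad\square$$

For uneven weights, a small norm can be caused by a few short vectors $g_j$, and this is much more likely than $e^{-cd^2}$. A condition on the trace excludes it. From now on $m\ge d$ and $a=\sqrt{d/m}\le1$.

**Lemma 14** (Arbitrary weights)**.** *Let $(b_1,\dots,b_m)$ be a probability vector and $W=\sum_jb_jg_jg_j^{\mathsf T}$. Then*

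$$\mathbb P\big(\operatorname{tr}W\ge(1-\delta a)d\ \text{ and }\ \|W\|\le1+(2-20\delta)a\big)\le e^{-c_3d^2}.$$

*Proof.* Sort the weights in decreasing order. Put

$$k=\lfloor\delta d\rfloor\ge\frac{\delta d}2,\qquad\theta=\sum_{j\le k}b_j,\qquad\sigma^2=d\sum_{j>k}b_j^2.$$

Then $b_{k+1}\le\theta/k$. By the Cauchy–Schwarz inequality, $\sigma\ge(1-\theta)a\ge a-\theta$.

Let $P$ be the projection onto the orthogonal complement of $g_1,\dots,g_k$, and let $Z=\operatorname{tr}(PW)=\sum_{j>k}b_j\|Pg_j\|^2$. On the event in the lemma,

$$Z\ge\operatorname{tr}W-k\|W\|\ge d-k-3\delta ad.$$

Conditioning on $g_1,\dots,g_k$ and applying (LM) with $z=k^2$ gives

$$\mathbb P\big(Z>(d-k)(1-\theta)+2k\sigma+2k\theta\big)\le e^{-k^2}.$$

So the lemma holds unless $(d-3k)\theta\le3\delta ad+2k\sigma$. Assume this inequality. Since $a\le\sigma+\theta$, it gives $(1-6\delta)\theta\le5\delta\sigma$. Consequently

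$$\theta\le6\delta\sigma,\qquad0<a\le(1+6\delta)\sigma,\qquad d\,b_{k+1}\le12\sigma.$$

Lemma 13 now applies to the weights $(b_j)_{j>k}$. Outside an event of probability at most $e^{-c_1d^2}$,

$$\|W\|>1-\theta+(2-2\delta)\sigma\ge1+(2-8\delta)\sigma\ge1+(2-20\delta)a.\qquad\square$$

**Lemma 15.** *There is $c_4\in(0,1]$ with the following property. Let $s\ge1$ be an integer with $ms\log d\le c_4d^2$, and let $N=d^6$. Then there is a $d\times N$ matrix $G$, with column average $\bar g$, such that:*

1. *$\|\bar g\|\le d^{-2}$ and $N^{-1}GG^{\mathsf T}\preceq(1+1/d)I$.*
2. *For all $\lambda_1,\dots,\lambda_m\ge0$ and all $k_1,\dots,k_m\in\mathbb Z_{\ge0}^N$ with coordinate sums at most $2s$,*
$$\Big\|\sum_j\lambda_j\,Gk_j(Gk_j)^{\mathsf T}\Big\|\ge\big(1+(2-21\delta)a\big)\sum_j\lambda_j\|k_j\|^2.$$

*Proof.* Let $G$ have independent standard normal entries. Then $\mathbb E\|\bar g\|^2=d/N$, and the expected squared Frobenius norm of $N^{-1}GG^{\mathsf T}-I$ is $d(d+1)/N$. By Markov's inequality, property 1 fails with probability $O(1/d)$.

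Let $U$ be the set of unit vectors $k/\|k\|$, where $k\ne0$ is as in property 2. Then $|U|\le(N+1)^{2s}\le d^{14s}$. By (LM), the bounds

$$\big|\|Gu\|^2-d\big|\le\delta ad\qquad\text{for all }u\in U\tag{10}$$

fail with probability at most $2d^{14s}e^{-\delta^2d^2/(16m)}$. This is at most $2/d$ if $c_4\le\delta^2/240$.

Consider the matrices $B=\sum_{j\le m}\alpha_ju_ju_j^{\mathsf T}$, where $u_j\in U$ and $\alpha$ is a probability vector with entries in $d^{-4}\mathbb Z$. There are at most $d^{19sm}\le e^{19c_4d^2}$ of them. Each is positive semidefinite, with trace one and rank at most $m$. By rotation invariance, $GBG^{\mathsf T}$ has the law of the matrix $W$ in Lemma 14, with the eigenvalues of $B$ as weights.

Moreover, (10) implies $\operatorname{tr}(GBG^{\mathsf T})\ge(1-\delta a)d$. Take $c_4\le c_3/38$. A union bound then gives a matrix $G$ that satisfies property 1, (10), and

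$$\|GBG^{\mathsf T}\|>1+(2-20\delta)a\qquad\text{for all these }B.$$

Since $m\le d^2$, any probability vector $\alpha$ is within $\ell_1$-distance $md^{-4}\le d^{-2}$ of one with entries in $d^{-4}\mathbb Z$. By (10), this rounding changes $\|GBG^{\mathsf T}\|$ by at most $2/d$. That is at most $\delta a$, because $a\ge d^{-1/2}$. Property 2 follows on taking $\alpha_j$ proportional to $\lambda_j\|k_j\|^2$; it is trivial if all these numbers vanish. □

**Proposition 16.** *There is $c_5>0$ such that, for all $n\ge1$ and $d\le m\le c_5K(d,n)$,*

$$n\big(F_m(d+1,n)-1\big)\ge1+(2-28\delta)a.$$

*Proof.* Put $s=\min\{n,\lceil(\delta a)^{-2}\rceil\}$. Then $s\le n$ and $s\le2m/(\delta^2d)$. So $ms\log d\le c_4d^2$ for small $c_5$, whichever term attains the maximum in $K(d,n)$. In particular $s\le d$.

Take $G$ from Lemma 15, with columns $G_i$. Let $D\subset\mathbb R^{d+1}$ give weight $s/(nN)$ to each point $(G_i,1)$ and weight $1-s/n$ to the origin.

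Consider a certificate of value $t/n$ with at most $m$ atoms. We may assume $t\le3$. Let $k_j\in\mathbb Z_{\ge0}^N$ count the points $(G_i,1)$ in atom $j$, and let $\ell_j$ be its coordinate sum. The error of this atom is $n^{-1}(Gk_j-s\bar g,\ \ell_j-s)$. The covariance of $D$ is dominated by its second moment about the origin, so (2) gives

$$\sum_j\lambda_j(Gk_j-s\bar g)(Gk_j-s\bar g)^{\mathsf T}\preceq ts\Big(1+\frac1d\Big)I,\qquad\sum_j\lambda_j(\ell_j-s)^2\le3s.\tag{11}$$

Let $J=\{j:\ell_j\le2s\}$. We claim that

$$\sum_{j\in J}\lambda_j\|k_j\|^2\ge\sum_{j\in J}\lambda_j\ell_j\ge(1-2\delta a)s.$$

The first inequality is integrality. For the second, if $s=n$ then the origin is not in $D$ and every $\ell_j$ equals $s$. If $s<n$, use $\ell\,1_{\{\ell\le2s\}}\ge s-|\ell-s|$ and (11). They give the lower bound $s-\sqrt{3s}$, which suffices because $s\ge(\delta a)^{-2}$.

Now consider the matrix with columns $\sqrt{\lambda_j/s}\,Gk_j$ for $j\in J$. Bound its norm from below by property 2 of Lemma 15. Bound it from above by (11) and the triangle inequality. This yields

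$$\sqrt{(1+(2-21\delta)a)(1-2\delta a)}\le\sqrt{t(1+1/d)}+\sqrt s\,d^{-2}.$$

The square of the left side is at least $1+(2-27\delta)a$. The square of the right side is $t+O(1/d)\le t+\delta a$. □

## 6 Proofs of the theorems

*Proof of Theorem 1.* The upper bound is Lemma 7. For the uniform lower bound, it suffices to treat sequences $(d,m,n)$ along which $m':=\min(d,m)\to\infty$ and $d/m$ converges in $[0,\infty]$. By Lemma 8, we may replace each $n$ by a multiple exceeding any prescribed $s$.

If the limit $\gamma_0$ of $d/m$ is finite and positive, apply Proposition 12 with $\gamma<\gamma_0$. Then let $\gamma\to\gamma_0$ and $\delta\to0$.

If the limit is $0$ or $\infty$, then $(1+\sqrt{d/m})^2=(1+o(1))d/m'$. Apply Lemma 11 with $s=\lceil d/\sqrt{m'}\rceil=o(d)$. Either $t>d/m'$, or $t/s\le1/\sqrt{m'}\to0$. In both cases $t\ge(1-o(1))d/m'$.

The last assertion is Proposition 12 with $m=d+1$ and $\gamma<1$ close to $1$. □

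*Proof of Theorem 2.* For large $d$, apply Proposition 16 with $d-1$ in place of $d$ and with a smaller $\delta$. Use $K(d,n)\le4K(d-1,n)$ and $\sqrt{(d-1)/m}\ge(1-1/d)\sqrt{d/m}$. For the finitely many remaining $d$, the range $d\le m\le cK(d,n)$ is empty once $c$ is small. □

*Proof of Theorem 3.* The upper bound is Lemma 6. For large $d$, Theorem 2 with $\delta=1$ and $m=\lfloor cK(d,n)\rfloor$ gives $F_m(d,n)>1+1/n\ge F(d,n)$. Decreasing $c$ covers the remaining $d$.

If $F(d,n)=1+r_n$, Proposition 9 shows that $F_m(d,n)>F(d,n)$ for all $m<d(d+1)/2$. This case includes $n=1$. It also includes $n=2$ with $d\le3$, by [3] and Proposition 10. For $n=2$ and $d\ge4$, Proposition 10 gives $F_m(d,2)>1+\frac{d-1}{2d}\ge F(d,2)$ for all $m<d(d+1)/2$. □

*Proof of Corollary 4.* Put $m_0=d/(\sqrt{1+\varepsilon}-1)^2$, which tends to infinity. By Lemma 7, $\lceil m_0\rceil$ selections suffice.

Fix $0<\eta<1$ and put $m=\lfloor(1-\eta)m_0\rfloor$. Along a subsequence on which $\varepsilon$ is bounded away from zero, Theorem 1 gives $n(F_m(d,n)-1)>1+\varepsilon$ eventually. Along one on which $\varepsilon\to0$, we have $m_0=(4+o(1))d/\varepsilon^2$, so $d\le m=o(K(d,n))$. Theorem 2, with $\delta$ small in terms of $\eta$, then gives the same inequality. □

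**Remark 17** (One small simplex of the grid). The literal extension of the triangle in [3] consists of $d+1$ selections that share $n-1$ points. In the worst case such lists lose a factor of order $d$. Take $d$ even, $s=d/2<n$ and $D=D_{d,n,s}$, so that $x=\frac12$. Let $k$ count the shared copies of $e_1,\dots,e_d$, and put $u_i=\operatorname{sign}(k_i-\frac12)/\sqrt d$. Every member of the list has $\langle u,k_j-x\mathbf 1\rangle\ge(d/2-1)/\sqrt d$. By (4), $t\ge(d-2)^2/(2d)$, whatever the shared points and the probabilities.

**Remark 18** (What remains open). The asymptotic formula of Theorem 1 does not cover bounded $m$. For fixed $n\ge3$, Theorem 3 determines $m^*(d,n)$ only up to a factor $O(\log d)$. For $n\ge\sqrt d$ it leaves a gap between orders $d^{3/2}/\sqrt{\log d}$ and $d^2$. We do not know whether $m^*(d,n)=d(d+1)/2$ for all $d$ and $n$.

## AI assistance disclosure

This paper, including its proofs, was produced by Anthropic's Claude. It has not been machine-checked or peer reviewed.
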